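# One-Way Functions Suffice for the Quadratic Barrier in Balanced Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holdout sets and benchmarks are queried many times, and each query depends on earlier answers. With $n$ samples, an efficient mechanism can answer about $n^2$ such statistical queries. The classical matching attacks need an analyst who already knows the data distribution. For *balanced* analysts, who have no such knowledge, Nissim, Stemmer and Tsfadia (2023) reached $n^2$ using public-key cryptography. They showed that attacks of the known form imply key agreement, and left open whether the quadratic barrier survives without it. We prove that one-way functions suffice. For every $\delta>0$, an efficient balanced adversary makes every efficient mechanism fail within $n^{2+\delta}$ queries. Under subexponential hardness, $n^2\,\mathrm{polylog}\,n$ queries suffice. The exponent $2$ is optimal, and our analyst keeps no secrets. The main tool is an encoding of Gaussian vectors by random lattices, under which a proper prior behaves like the improper Jeffreys prior on a covariance matrix.

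## 1 Introduction

Model selection, leaderboards and exploratory studies all reuse data. *Adaptive data analysis* (Dwork et al., 2015a) models this as a game. A *mechanism* holds $n$ samples from a distribution, and an *analyst* asks for the means of adaptively chosen functions. Adding noise lets the mechanism answer $\tilde\Omega(n^2)$ queries (Bassily et al., 2016). If one-way functions exist, no efficient mechanism does substantially better (Hardt and Ullman, 2014; Steinke and Ullman, 2015).

In these lower bounds the analyst chooses the distribution and keeps secret keys that it planted there. Such an analyst has no reason to consult the data. Elder (2016) and Nissim et al. (2023) therefore proposed *balanced* models, in which the analyst starts with no information that the mechanism lacks.

Nissim et al. recovered the $n^2$ bound with public-key cryptography. They also proved that every balanced attack with the structure of the known ones yields key agreement. As they note, this leaves open whether an efficient mechanism could beat $n^2$ in a world without public-key cryptography. We rule out any polynomial improvement whenever one-way functions exist.

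The proof has three new parts. First, we construct queries for which a given set of exposed samples is useless. An accurate answer must then correlate with the remaining samples as strongly as in ordinary mean estimation. Second, we let the *unsampled population* detect this correlation and recover keys from it, inside the query circuit. The analyst therefore needs no secret. Third, recovered keys let the population pose sharper queries, which leak faster. An amortized analysis of this feedback gives the optimal exponent.

## 2 Setting

**Notation.** We write $[N]=\{1,\dots,N\}$ and set $\mathrm{sign}(0)=1$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and an event is *overwhelmingly likely* if it fails with negligible probability. The key length is $\lambda$. We write $a\lesssim b$ if $a\le\lambda^Cb$ for an absolute constant $C$. All claims are for large $n$.

We use the game of Nissim et al. (2023). A *balanced adversary* consists of two randomized polynomial-time algorithms that receive $1^n$ and do not communicate.

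- The *sampler* chooses a distribution $\mathcal D$ over bit strings, called *records*. It gives $n$ independent records to the mechanism.
- The *analyst* sends $k$ queries, one at a time. A query is a circuit $q$ that maps records to $[-1,1]$. The mechanism answers each query before seeing the next.

The answers are *$\alpha$-accurate* if each is within $\alpha$ of the corresponding $\mathbb E_{\mathcal D}[q]$. Both algorithms of the adversary are public. We describe the attack for $\alpha=0.01$ and extend it to every $\alpha<1$ at the end of the proof.

## 3 Algorithm

The distribution $\mathcal D$ is uniform over the records of $N$ *users*. The set of sampled users is $S$, and we call them *members*. The analyst maintains a growing set $A$ of *exposed* users, whose keys are public.

The parameters $\lambda$ and $N$ are powers of $4$, with
$$\log^2n\le\lambda\le n^{1/(2C_0+10)},\qquad 100n\le N<400n .$$
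Here $C_0$ is an absolute constant that we fix last. The attack has $E$ *blocks* of $N$ *rounds*, where $E$ is the least power of two above $n\lambda^{C_0}$. We set
$$T=NE,\qquad R=\lambda^3N,\qquad \nu=n^{60}.$$

Section 3.1 gives the encoding of vectors, Section 3.2 the sampler, and Section 3.3 the analyst.

### 3.1 Encoded Gaussian Vectors

The *encoder* in dimension $D$ first draws two hidden $D\times D$ matrices.

- $H$ is a lower triangular integer matrix. Its diagonal entries are independent, with $\mathbb P(H_{ii}=d)\propto d^{-(D+1-i)}$ for $1\le d\le2^{\nu^5}$. Each $H_{ij}$ with $j<i$ is uniform in $\{0,\dots,H_{ii}-1\}$.
- $G$ is uniform among matrices modulo $2^{\nu^7}$ with determinant $\pm1$.

Let $\tau=2^{\nu^5+\nu}$. To generate a vector, draw $g\sim\mathcal N(0,I_D)$ and find the unique $\xi\in\mathbb Z^D$ with $\tau g-H\xi\in\prod_i[0,H_{ii})$. The *vector* is $z=H\xi/\tau$, and its *encoding* is $G\xi \bmod 2^{\nu^7}$.

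Encodings suffice to compute ratios of squared determinants of the vectors (Lemma 3).

### 3.2 Population

Each user $u$ has two uniform secret signs $\epsilon_u=(\epsilon_{u,0},\epsilon_{u,1})$. For each block $e$, it also has a uniform key $K_{u,e}\in\{\pm1\}^\lambda$. We add a constant coordinate $K_{u,e,0}=1$.

**Kernel.** Draw independent uniform permutations $\pi_1,\dots,\pi_N$ of $[N]$. To take a step from $u$, choose $d$ uniformly from $\{1,2,4,\dots,N\}$. If $d<N$, move to $\pi_i(u)$ for a uniform $i\in[d]$. If $d=N$, move to a uniform user. The resulting kernel $p(u,x)$ is doubly stochastic.

Call $x$ a *$d$-listener* of $u$ if $x\in\{\pi_1(u),\dots,\pi_d(u)\}$ or $d=N$. In that case $p(u,x)\ge1/(\lambda d)$.

**Walks.** A walk starts at a uniform user $U_0$. At each position it stops with probability $1/2$, and otherwise takes a step by $p$. Position $j$ has independent uniform signs $B_j,\tilde F_j$ and a uniform *label*
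$$(h_j,i_j)\in\{0,\dots,\log_2E\}\times\{0,\dots,\lambda\}.$$
Its *flag* is
$$F_j=\begin{cases}1&\text{if $j$ is the last position},\\ \epsilon_{U_j,\min(j,1)}\,\tilde F_j&\text{otherwise.}\end{cases}$$
User $U_j$ is *present* at position $j$ if $B_j=1$. A user *holds* a walk if it is present somewhere on it.

**Boards.** A board consists of $R$ independent walks, together with an independent run of the encoder for each $D\in[R+1]$ and $m\in\{\lambda,4\lambda,\dots,N\lambda\}$. Run $(D,m)$ generates one vector per walk and $m$ further vectors called *anchors*. Every round has $n^{20}$ independent boards. On a given board, $V_X$ is the set of walks held by some user in $X$.

**Ciphertexts.** Let $\mathsf{PRG}$ be a pseudorandom generator with $\lambda$-bit seeds. The ciphertext $C_{u,e}$ is the XOR of $\mathsf{PRG}(K_{u,e})$ with a plaintext of fixed length. The plaintext contains the prefix $0^{2\lambda}$ and the keys $K_{u,e'}$ for $e'>e$. It also contains the indices and encodings of all walks that $u$ holds in blocks after $e$.

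**Records.** Every record contains the permutations, the encodings of all anchors, and all ciphertexts. The record of $x$ also contains its identity and the indices and encodings of the walks it holds. If $x$ is present at position $0$ of a walk, it gets $F_0$. If it is present at a position $j\ge1$, it gets the *tag*
$$\Big(U_{j-1},\ \ \min(j-1,1),\ \ \tilde F_{j-1},\ \ (h_j,i_j),\ \ F_j\,B_{j-1}\,K_{U_{j-1},e',i_j}\Big).\tag{1}$$
Here $e'$ is the last block of the dyadic interval of $2^{h_j}$ blocks that contains this board. We call the last entry the *message*.

Records have polynomial length. The sampler runs in polynomial time up to negligible statistical error, which we ignore. Indeed, walks longer than $\lambda$ have negligible probability, and $\xi$ depends on $g$ only through $\lfloor\tau g\rfloor$.

### 3.3 Queries

In block $e$ the analyst has a set $A=A_e$, a claimed value of $K_{u,e-1}$ for each $u\in A$, and a number $M_e$. Put $m=\lambda M_e$ and $w=m^{-1/2}$. In round $t$ the analyst selects one board and obtains a sign $\sigma_t$. This whole history is written into every query. We now describe what a query computes on the record of $x$.

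**Scores.** The claimed keys reveal $V_A$ and its encodings. We use the run $(D,m)$ with $D=|V_A|+1$. Let $\det(V_A,z)$ be the determinant of the vectors of $V_A$ together with $z$. The *score* of walk $v$ is
$$s_v=\min\left\{\lambda,\ \frac{\det(V_A,z_v)^2}{\frac1m\sum_{\text{anchors }a}\det(V_A,z_a)^2}\right\},\tag{2}$$
computed from the encodings. Undefined quantities are set to $0$.

**Weights.** For a set $X$ of users, let $\gamma_X(u,f)$ be the probability that no user of $X$ is present after position $j$, given $(U_j,F_j)=(u,f)$. A walk continues from flag $f$ with probability $\rho(f)$, where $\rho(1)=1/3$ and $\rho(-1)=1$. Set
$$a_A(u,f)=\gamma_A(u,f)/\rho(f)\in[0,3].$$
These numbers are obtained from $p$ and $A$ by solving a linear system.

**Key recovery.** User $x$ tries every user $u$, every completed dyadic interval $I$ of blocks, and every guess $\eta\in\{\pm1\}^2$ for $\epsilon_u$. It collects its tags from $u$ on the selected boards of $I$. It omits blocks with $u\in A$ and walks in $V_A$. A tag at position $j$ of walk $v$ in round $t$ gets the weight
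$$\omega=\sigma_t\,w_t\,a_A\big(u,\ \eta_{\min(j-1,1)}\tilde F_{j-1}\big)\sum_{v'}F_0(v')\,(s_v-s_{v'}).\tag{3}$$
The sum is over the walks $v'$ of that board on which $x$ is present at position $0$.

Let $\|\omega\|$ be the Euclidean norm of all collected weights. Let $\Gamma_i$ be the sum of weight times message over the collected tags with label $(\log_2|I|,i)$. If $|\Gamma_i|>\lambda\|\omega\|$ for all $i\in\{0,\dots,\lambda\}$, then $x$ *recovers* $(\mathrm{sign}(\Gamma_0\Gamma_i))_{i\in[\lambda]}$ as its value of $K_{u,\max I}$.

In all later blocks we say that $x$ *knows* $u$. It can then decrypt the later keys and walks of $u$. Let $\mathcal T_x$ consist of $x$ and the users it knows.

> **Algorithm 1: The analyst.** Set $A_1=\emptyset$. For $e=1,\dots,E$, do the following, skipping steps 1 and 2 when $e=1$.
>
> 1. For each $u\in[N]$, ask $\mathbb 1\{x\text{ knows }u\}$. Form $A_e$ by adding to $A_{e-1}$ every $u$ with answer at least $0.1$.
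> 2. For each $u\in A_e$ and $i\in[\lambda]$, ask for $x$'s value of $K_{u,e-1,i}$, taken as $0$ if $x$ does not know $u$. The signs of the answers are the claimed key.
> 3. For each $M\in\{1,4,\dots,N\}$, ask $\mathbb 1\{|\mathcal T_x\setminus A_e|\ge M\}$. Let $M_e$ be the largest $M$ with answer at least $0.1$, or $1$ if there is none. Call $x$ *rich* if $|\mathcal T_x\setminus A_e|\ge M_e$.
> 4. In each round $t$ of the block, select a uniform board. Let $\bar s_x$ be the average score over $V_{\mathcal T_x}\setminus V_{A_e}$. Ask $\mathbb 1\{x\text{ is rich}\}\cdot\mathrm{sign}((m-2)\bar s_x-m)$, and let $\sigma_t$ be the sign of the answer.

The analyst asks $k=O(\lambda T)\le n^3$ queries and keeps one bit of each answer.

### 3.4 Alternative Designs

We briefly motivate two choices. The proofs do not rely on these remarks.

One could publish Gaussian vectors whose covariance has a proper inverse-Wishart prior. Such a prior is worth about $D$ observations. Together with the $D-1$ exposed vectors, it would already determine the variance normal to their span to relative error about $D^{-1/2}$. Our encoder hides this variance.

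One could also fix $M_e=1$. Our accounting would then need about $n^3$ rounds, since a typical listener receives only about a $1/N$ fraction of a member's vectors. The kernel gives a few listeners a much larger fraction. They recover keys first and raise $M_e$, which speeds up recovery for the rest.

## 4 Single-Round Analysis

We start with one fresh board. Fix the permutations, keys and secret signs, as well as $S$, a subset $A\subseteq S$, and $m$.

The *visible part* $\mathcal V$ of the board contains $V_S$ and the encodings of the anchors and of $V_S$. For each $v\in V_S$, it also contains the users, presence signs, flags and labels up to the last position at which a member is present. Let $\zeta_v$ be the user and flag at that position. Apart from ciphertexts, $\mathcal V$ determines everything in the members' records that concerns this board.

Let $\theta$ be a unit normal to the vectors of $V_A$. Define
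$$Q=\frac1m\sum_{\text{anchors }a}\langle\theta,z_a\rangle^2,\qquad \Delta=w\Big(\frac{m-2}{Q}-m\Big)\ \text{ clipped to }[-\lambda,\lambda].$$
Step 4 of Algorithm 1 essentially asks for the sign of $\Delta$.

Next we split the posterior mean of $\Delta$ among the unexposed members. Let $\gamma_0\ge1/4$ be the probability that no member holds a given walk. Let $b=|V_S\setminus V_A|$, and set
$$\kappa=\frac{R-|V_S|}{\gamma_0R},\qquad \hat s=\frac{m+\sum_{v\in V_S\setminus V_A}s_v}{m+b-2}.$$
Write $\mathbb E_\zeta$ for expectation over a walk started with $(U_0,F_0)=\zeta$ and $B_0=1$. For $u\in S\setminus A$, put
$$W_\zeta(u)=\frac1{\gamma_S(\zeta)}\,\mathbb E_\zeta\sum_{j\ge0}B_j\,\gamma_A(U_j,F_j)\,\mathbb 1\{U_j=u,\text{ no member is present at }1,\dots,j\},$$
$$y_u=w\kappa\sum_{v\in V_S\setminus V_A}W_{\zeta_v}(u)\,(s_v-\hat s).$$

Finally, for $x\notin S$, define
$$X_{u,x}=w\sum_v\sum_{v'}B\,a_A(u,F)\,(s_v-s_{v'}).$$
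Here $v$ ranges over walks outside $V_A$ whose last step is from $u$ to a present $x$, and $B,F$ belong to the next-to-last position of $v$. The index $v'$ ranges over one-position walks held by $x$. This is the part of $x$'s statistic that does not involve $\epsilon_x$.

**Theorem 1.** *With probability at least $1-n^{-10}$ over $\mathcal V$, the following hold for all $u\in S\setminus A$ and $x\notin S$.*

1. *We have $|y_u|\lesssim1$ and $\big|\sum_{u'\in S\setminus A}y_{u'}-\kappa\,\mathbb E[\Delta\mid\mathcal V]\big|\le n^{-5}$.*
2. *There is a truncation $X'$ of $X_{u,x}$ with $|X'|\lesssim1$ and $\mathbb P(X'\ne X_{u,x}\mid\mathcal V)\le n^{-10}$ such that*
$$\Big|\mathbb E[X'\mid\mathcal V]-\tfrac{\lambda^3}{16}\,p(u,x)\,y_u\Big|\le n^{-5},\qquad \mathbb E[X'^2\mid\mathcal V]\lesssim p(u,x)\,w^2 .$$

*Proof.* Appendix A.1 gives the argument. We identify the posterior of $Q$, show that the shares $W_\zeta(u)$ sum to one, and then use conditional independence of the walks and the vectors. ∎

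## 5 Multi-Round Analysis

We now turn to the full interaction. It needs one assumption.

**Assumption 1.** One-way functions exist.

Under this assumption, pseudorandom generators with any polynomial stretch exist (Håstad et al., 1999). If the function is secure against circuits, our result also covers non-uniform mechanisms. A stronger assumption sharpens the bound.

**Assumption 2.** For some $c>0$, there is a one-way function that circuits of size $2^{\lambda^c}$ invert with probability at most $2^{-\lambda^c}$ on $\lambda$-bit inputs.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\delta>0$. Under Assumption 1, there is a balanced adversary with at most $n^{2+\delta}$ queries such that every polynomial-time mechanism is $\alpha$-accurate with probability $o(1)$. Under Assumption 2, the same holds with $n^2\,\mathrm{polylog}\,n$ queries.*

*Proof.* Appendix A.2 gives the argument. Let $Y_{u,t}=\sigma_ty_u$ be the *leak* of member $u$ in round $t$. Accuracy and Theorem 1 force a total leak of at least $T/2$. On the other hand, leak is converted into recovered keys, which bounds the total by $\lambda^{O(1)}(\sqrt{nNT}+nN)$. The two bounds are incompatible when $C_0$ is large. ∎

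### 5.1 Discussion

The mechanism of Bassily et al. (2016) shows that the exponent $2$ cannot be lowered. Under Assumption 2, the number of answerable queries is thus determined up to logarithmic factors.

Theorem 2 is consistent with the key-agreement theorem of Nissim et al. (2023). That theorem requires an analyst who knows the true answer to its last query. Our analyst knows only the transcript, since its coins appear in its queries. Moreover, we use the generator as a black box. The attack therefore exists relative to a random oracle, against mechanisms with polynomially many oracle calls. Key agreement is impossible in that setting (Impagliazzo and Rudich, 1989).

Our records have a large polynomial length, which we did not optimize. Nissim et al. obtain records of length $n^{o(1)}$ from identity-based encryption, and we do not match this.

## 6 Related Work

**Adaptive data analysis.** Hardt and Ullman (2014) and Steinke and Ullman (2015) combine fingerprinting codes with encryption under keys known to the analyst. Dinur et al. (2023) explain these bounds by a space bottleneck, also with an analyst who chooses the distribution. Cohen et al. (2026) show that deterministic mechanisms fail after $\tilde O(n)$ queries against unbounded analysts.

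**Balanced models.** Elder (2016) defeats mechanisms based on the posterior mean with $\tilde O(n^4)$ queries. His examples leave one direction of the posterior uncertain when the sample nearly determines a linear model. Our choice $D=|V_A|+1$ is a continuous version of that idea. The closest work is Nissim et al. (2023). Step 2 of Algorithm 1 reads a shared string bit by bit, as their analyst reads a public key.

**Fingerprinting and lattices.** That accuracy forces correlation with the sample is the principle behind the codes of Tardos (2003). Centering by a reference sample, as in (3), appears in Dwork et al. (2015b). Inverse-Wishart priors were used in privacy lower bounds by Narayanan (2023) and Portella and Harvey (2024). Our encoder reflects the finite invariant measure on the space of lattices (Siegel, 1945) and resembles the random lattices of Goldstein and Mayer (2003), but its proof needs neither result. Masking by a random matrix follows Kilian (1988).

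## 7 Conclusions

The quadratic barrier in adaptive data analysis needs neither an informed analyst nor public-key cryptography. It already holds, up to a factor $n^\delta$, for an analyst without secrets in any world with one-way functions.

Two questions remain. One is whether one-way functions also give such an attack with short records. The other is whether the factor $n^\delta$ can be made polylogarithmic under polynomial hardness alone.

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
- I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.
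- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015b.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- D. Goldstein, A. Mayer. On the equidistribution of Hecke points. *Forum Math.*, 2003.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. *STOC*, 1989.
- J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. Preprint, 2023.
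- K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452, 2023.
- V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. Preprint, 2024.
- C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.*, 1945.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.

## A Appendix

### A.1 Proof of Theorem 1

We need one lemma about the encoder and one about walks. The first uses the transference theorem of Banaszczyk (1993): if every nonzero vector of a full-rank lattice in $\mathbb R^D$ has length at least $\ell$, then its dual has covering radius at most $D/(2\ell)$.

**Lemma 3.** *Generate $\nu$ vectors by the encoder, and let $1\le D\le r\le\nu$.*

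1. *For all $v$, we have $\|z_v-g_v\|\le\nu2^{-\nu}$.*
2. *With probability $1-O(1/\nu)$, the squared determinant of any $D$ vectors is efficiently computable from their encodings, up to a common positive factor.*
3. *Let $\theta$ be a unit normal to $z_1,\dots,z_{D-1}$, and let $\chi=\sum_{v\le r}\langle\theta,z_v\rangle^2$. There is a chi-squared variable $\chi'$ with $r-D+1$ degrees of freedom, independent of the first $r$ encodings, such that $|\chi-\chi'|\le1/\nu$ with probability $1-O(1/\nu)$.*

*Proof.* Claim 1 follows from $H_{ii}/\tau\le2^{-\nu}$.

For claim 2, all vectors have norm at most $\nu$ with the stated probability. The integer $\det(\xi_{v_1},\dots,\xi_{v_D})$ equals $\tau^D\det(z_{v_1},\dots,z_{v_D})/\det H$, so its absolute value is below half the modulus. Up to sign, it is the centered residue of the determinant of the encodings.

We prove claim 3 in four steps. Let $Z$ and $\Xi$ have columns $z_v$ and $\xi_v$ for $v\le r$. Let $\Lambda=H\mathbb Z^D$, and let $L\subset\mathbb Z^r$ be the lattice generated by the rows of $\Xi$.

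*Step 1: typical behavior.* With probability $1-O(1/\nu)$, we have $H_{ii}\le2^\nu$ for $i<D$ and $2^{\nu^3}\le H_{DD}\le2^{\nu^5-2\nu^3}$. In that case $\det H\le2^{\nu^5-\nu^3}$.

Condition on such a diagonal and on the first $D-1$ rows of $H$. Fix a nonzero integer vector $a$ with $\|a\|_\infty\le2^\nu$. The equation $a=H\xi$ determines $\xi_1,\dots,\xi_{D-1}$.

- If these all vanish, then $a\notin\Lambda$, because $0<|a_D|<H_{DD}$.
- Otherwise the first nonzero one has absolute value at most $2^\nu$. The congruence in the last row then holds with probability at most $2^\nu/H_{DD}$.

There are at most $2^{\nu(\nu+2)}$ choices of $a$. So, except with probability $O(1/\nu)$, all nonzero vectors of $\Lambda$ are longer than $2^\nu$.

With probability $1-O(1/\nu)$, the singular values of $Z$ lie in $[\nu^{-3},\nu^2]$. For a Gaussian matrix, the upper bound follows from Markov's inequality for the squared Frobenius norm. For the lower bound, each row is within distance $\beta$ of the span of the others with probability at most $\beta$, and the least singular value is at least $D^{-1/2}$ times the least such distance. Claim 1 transfers these bounds to $Z$. The same argument shows that $z_1,\dots,z_D$ are linearly independent with this probability.

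Since $L/\tau=Z^\top\Lambda^*$, transference shows that on these events $L/\tau$ has covering radius at most $\nu^32^{-\nu}$ within its span. Call $L$ *good* if it arises from some outcome on which all these events hold.

*Step 2: the law of $Z$ given $L$.* Any two bases of a rank-$D$ lattice $L$ differ by a matrix in $GL_D(\mathbb Z)$, which $G$ absorbs. Hence, given $L$, the first $r$ encodings are independent of $(H,Z)$.

The matrix $H$ is the Hermite normal form of $\Lambda$. Therefore every sublattice of index at most $2^{\nu^5}$ has prior probability proportional to
$$\prod_iH_{ii}^{-(D+1-i)}H_{ii}^{-(i-1)}=(\det\Lambda)^{-D}.$$

Fix a good $L$ with basis $\Xi_0$. The pairs $(\Lambda,Z)$ that produce $L$ correspond bijectively to nonsingular integer matrices $J$, through $\Lambda=J\mathbb Z^D$ and $\tau Z=J\Xi_0$. Among these pairs, $\det\Lambda$ is proportional to $\det(ZZ^\top)^{1/2}$.

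Consider a pair in which $Z$ has singular values in $[\nu^{-5},\nu^4]$. Comparing it with an outcome that makes $L$ good gives $\det\Lambda\le\nu^{7D}2^{\nu^5-\nu^3}\le2^{\nu^5}$. Given $\Lambda$, the probability of each column is a Gaussian integral over a box of volume $\det\Lambda/\tau^D$ and diameter at most $\nu2^{-\nu}$. Thus, up to a factor $1\pm2^{-\nu/2}$, the conditional probability of $Z$ is proportional to
$$f(Z)=\det(ZZ^\top)^{(r-D)/2}\exp(-\|Z\|_F^2/2).$$

*Step 3: smoothing.* Add to each row of $Z$ an independent uniform point of the Voronoi cell of $L/\tau$. Write the result as $\tilde\Phi O$, and write $Z=\Phi O$. Here the rows of $O$ form an orthonormal basis of the span of $L$.

Let $\Phi'$ be a $D\times D$ matrix with density proportional to $|\det\Phi'|^{r-D}e^{-\|\Phi'\|_F^2/2}$. Its Gram matrix is Wishart with $r$ degrees of freedom, so its singular values are distributed as those of a $D\times r$ Gaussian matrix.

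Let $\mathcal G$ be the set of matrices with singular values in $[\nu^{-4},\nu^3]$. Near $\mathcal G$, the gradient of $\log f$ is at most polynomial in $\nu$. Hence, for good $L$, the densities of $\tilde\Phi$ and $\Phi'$ are proportional on $\mathcal G$ up to a factor $1\pm O(2^{-\nu/2})$. Both laws put mass $1-O(1/\nu)$ on $\mathcal G$, on average over $L$. We can therefore choose $\Phi'$ independent of $L$ and the encodings, with $\Phi'=\tilde\Phi$ except with probability $O(1/\nu)$.

*Step 4: the chi-squared law.* Choose $O$, as a function of $L$, so that its last row vanishes in the first $D-1$ coordinates. Then $\theta^\top Z$ is a multiple of that row. So $\theta$ is normal to the first $D-1$ columns of $\Phi$, and $\chi$ is the squared distance of the last column of $\Phi$ from their span.

Define $\chi'$ in the same way from $\Phi'$. The determinant is this distance times the volume spanned by the other columns. Hence $\sqrt{\chi'}$ has density proportional to $h^{r-D}e^{-h^2/2}$ on $h>0$, which is the required law. Finally, $\chi=\|\Phi^{-\top}e_D\|^{-2}$ has a polynomially bounded gradient near $\mathcal G$, so smoothing changes it by less than $1/\nu$. ∎

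**Lemma 4.** *Let $v\in V_S\setminus V_A$, $u\in S\setminus A$ and $x\notin S$. Let $\mathcal E$ be the event that the last step of $v$ is from $u$ to a present $x$, and let $B,F$ belong to the next-to-last position. Then*
$$\mathbb E[\mathbb 1_{\mathcal E}\,B\,a_A(u,F)\mid\mathcal V]=\tfrac14p(u,x)W_{\zeta_v}(u),\qquad\sum_{u\in S\setminus A}W_{\zeta_v}(u)=1.$$

*Proof.* Given $\mathcal V$, the rest of $v$ is a walk from $\zeta=\zeta_v$, conditioned on having no later present member. This event has probability $\gamma_S(\zeta)$.

From a position with user $u$ and flag $f$, an unconditioned walk moves to $x$, finds it present and stops with probability $\rho(f)p(u,x)/4$. Since $\rho\,a_A=\gamma_A$, summing over positions gives the first identity.

For the second, sum $\gamma_S(\zeta)W_\zeta(u)$ over $u\in S\setminus A$. Position $j=0$ contributes $\gamma_A(\zeta)$. Every nonzero term with $j\ge1$ has $B_j=-1$. As $B_j$ is an independent uniform sign, these terms sum to
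$$-\,\mathbb E_\zeta\sum_{j\ge1}\gamma_A(U_j,F_j)\,\mathbb 1\{\text{the first later present member is at }j,\ U_j\notin A\}.$$
The expectation is the probability that some member is present later but no user of $A$ is. This equals $\gamma_A(\zeta)-\gamma_S(\zeta)$. The total is therefore $\gamma_S(\zeta)$. ∎

We now prove Theorem 1.

**Posterior means.** Condition on the walks. Apply Lemma 3 to the $r=|V_S|+m$ visible vectors, listing $V_A$ first. Then $\chi'$ has $m+b$ degrees of freedom.

Outside $V_A$, the numbers $\langle\theta,z_v\rangle$ are within $\nu2^{-\nu}$ of independent standard normals. So with probability $1-O(1/\nu)$, we have $Q\ge1/2$, nothing is clipped, and $s_v=\langle\theta,z_v\rangle^2/Q$. On this event,
$$1/Q=\Sigma/\chi,\qquad\text{where }\ \Sigma=m+\sum_{v\in V_S\setminus V_A}s_v\le n^2 .$$
Note that $\mathcal V$ determines $\Sigma$.

For $v'\notin V_S$, compare $s_{v'}$ with $\Sigma\langle\theta,g_{v'}\rangle^2/\chi'$. Likewise, compare $\Delta$ with $w((m-2)\Sigma/\chi'-m)$. Each pair differs by $O(n^3/\nu)$ outside an event of probability $O(1/\nu)$, and all four variables have $L^2$ norm $O(n^3)$. By Cauchy–Schwarz, the $L^1$ distances are $O(n^{-27})$.

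Given $\mathcal V$, the variable $\langle\theta,g_{v'}\rangle$ is standard normal and independent of $\chi'$, and $1/\chi'$ has mean $1/(m+b-2)$. By Markov's inequality, except with probability $O(n^{-17})$,
$$|\mathbb E[s_{v'}\mid\mathcal V]-\hat s|\le n^{-10},\qquad|\mathbb E[\Delta\mid\mathcal V]-w((m-2)\hat s-m)|\le n^{-10}.\tag{4}$$
The first conditional mean is the same for all $v'\notin V_S$, by exchangeability. Lemma 4 and the definition of $\hat s$ give
$$\sum_uy_u=w\kappa\sum_{v\in V_S\setminus V_A}(s_v-\hat s)=\kappa w\big((m-2)\hat s-m\big).$$
With (4) and $\kappa\le4$, this proves the bound on $\sum_u y_u$.

**Visit counts.** Let $c_u$ be the number of positions of user $u$ on the board. Since $p$ is doubly stochastic, $\mathbb Ec_u=2\lambda^3$. Truncating walks at length $\lambda$ and applying a Chernoff bound shows that $c_u\le\lambda^4$ is overwhelmingly likely. The fourth moment of $c_u$ is polynomial in $n$. Hence, outside a negligible set of $\mathcal V$,
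$$\mathbb E[c_u^2\,\mathbb 1\{c_u>\lambda^4\}\mid\mathcal V]\le n^{-10}\quad\text{for all users }u.\tag{5}$$

From any position, a walk has no later present member with probability at least $1/4$. Thus $|W_{\zeta_v}(u)|$ is at most four times the conditional expected number of visits of $v$ to $u$. For the same reason, the conditional probability that a walk ends with a step from $u$ to $x$ is at most $4p(u,x)$ times that number. This also applies to walks outside $V_S$. Summing over walks and using (5),
$$\sum_v|W_{\zeta_v}(u)|\lesssim1,\qquad\mathbb E[\#\{\text{walks ending with }u\to x\}\mid\mathcal V]\lesssim p(u,x).\tag{6}$$
In particular, $|y_u|\lesssim1$.

**The listener's statistic.** Every one-position walk $v'$ held by $x$ lies outside $V_S$. The terms of $X_{u,x}$ with $v\notin V_S$ have conditional mean zero, because the vectors of $v$ and $v'$ are exchangeable.

For $v\in V_S\setminus V_A$, three objects are independent given $\mathcal V$: the rest of $v$, the walks outside $V_S$, and the vectors. The conditional expected number of walks $v'$ is $(R-|V_S|)/(4N\gamma_0)=\lambda^3\kappa/4$. By Lemma 4, (4) and (6),
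$$\big|\mathbb E[X_{u,x}\mid\mathcal V]-\tfrac{\lambda^3}{16}p(u,x)y_u\big|\le n^{-6}.$$

Put $X'=X_{u,x}\mathbb 1\{c_x\le\lambda^4\}$. We have
$$|X_{u,x}|\le3\lambda w\,c_x\cdot\#\{\text{walks ending with }u\to x\}\le3\lambda w\,c_x^2 .$$
The remaining assertions follow from (5) and (6). ∎

### A.2 Proof of Theorem 2

We first treat $\alpha=0.01$, assuming that $\mathsf{PRG}$ is secure against time $\mathrm{poly}(n)$. The constants hidden in $\lesssim$ do not depend on $C_0$, because $\log_2T+2\le\lambda$.

Call a block *valid* if, in it and in all earlier blocks, $A_e\subseteq S$ and all claimed keys are correct. In a valid round $t$, and for $u\in S\setminus A_e$, let $Y_{u,t}=\sigma_ty_u$ on the selected board. Otherwise let $Y_{u,t}=0$. For an interval $I$ of blocks, define the following sums over its rounds:
$$Y_{u,I}=\sum_tY_{u,t},\qquad\Omega_{u,I}=\sum_{t:\,u\notin A_e}w_t^2,\qquad\Gamma^\circ_{x,u,I}=\sum_{t\text{ valid}:\,u\notin A_e}\sigma_tX_{u,x}.$$

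The mechanism sees its share of all boards in advance. The first lemma shows that this barely affects the law of the selected ones.

**Lemma 5.** *Let the* past *of a round consist of $S$, the permutations, keys and secret signs, the earlier selected boards, and the answer bits kept so far. Up to total variation $o(1)$ over the whole interaction, each selected board is a fresh board independent of its past. This holds whatever input the mechanism receives.*

*Proof.* Given the past without the answer bits, the $n^{20}$ boards of the round are independent and identically distributed. There are at most $n^3$ answer bits. So the conditional mutual informations between these bits and the individual boards sum to at most $n^3$.

The selection is uniform and independent. By Pinsker's and Jensen's inequalities, the error in one round is at most $\sqrt{n^3/n^{20}}$. Sum over $T\le n^3$ rounds. ∎

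The next lemma is the only place where we use computational hardness.

**Lemma 6.** *For every polynomial-time mechanism, the following hold with probability $1-o(1)$.*

1. *No claimed key of a non-member decrypts its ciphertext to a string with prefix $0^{2\lambda}$.*
2. *We have $|Y_{u,t}|\lesssim1$ for all $u,t$, and $\big|\sum_{t\text{ valid}}\big(\sum_uY_{u,t}-\sigma_t\kappa_t\Delta_t\big)\big|\le T/100$.*
3. *For all $u\in S$, $x\notin S$ and dyadic $I$,*
$$\big|\Gamma^\circ_{x,u,I}-\tfrac{\lambda^3}{16}p(u,x)Y_{u,I}\big|\lesssim\sqrt{p(u,x)\,\Omega_{u,I}}+1 .$$

*Proof.* Consider first an *ideal* experiment, in which all ciphertexts of non-members in the mechanism's input are uniform strings. Such a string has a key that produces the prefix with probability at most $2^{-\lambda}$. This gives claim 1.

Condition on the sampled identities, permutations, keys, secret signs and uniform strings. Condition also on the coins of the analyst and the mechanism, and on the visible parts of all boards. This fixes the transcript. The boards remain independent, and each has its conditional law given its own visible part.

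By Lemma 5, with probability $1-o(1)$ the conclusions of Theorem 1 hold in every valid round. Hoeffding's inequality for the variables $\sigma_t\kappa_t\Delta_t$ gives claim 2. Bernstein's inequality for the variables $\sigma_tX'$, with a union bound, gives claim 3.

We now transfer these claims to the real experiment. Call $B_j$ a *pad* if $U_j\notin S$ and $j$ is not the last position of its walk. The three claims can be checked in polynomial time from:

- the transcript, the ciphertexts, $S$ and the permutations;
- the keys and secret signs of members;
- the boards, with all pads erased.

Indeed, their definitions use only presence signs of members and of last positions. They use no key of a non-member.

Replace the ciphertexts $C_{u,e}$ with $u\notin S$ by uniform strings, one at a time and in increasing order of $e$. Consider the step for $(u,e)$. The earlier ciphertexts of $u$, which contained $K_{u,e}$, are already uniform. So, apart from being the seed of $C_{u,e}$, this key enters the mechanism's input only through messages (1) from $u$ in blocks at most $e$.

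Each of these messages is multiplied by its own pad. That pad could otherwise reach the mechanism only through ciphertexts $C_{u,e'}$ with $e'<e$, which are already uniform. The check does not use it either. Hence these messages can be simulated by independent uniform signs, without knowing $K_{u,e}$.

Security of $\mathsf{PRG}$ now shows that the step changes the probability of passing the check negligibly. There are polynomially many steps, so the hybrid argument applies. ∎

All remaining arguments take place in the real experiment. Suppose that all blocks are valid, and let $u\in S$ and $x\notin S$. Let $\Gamma_{x,u,I}$ be the sum of $F_jB_{j-1}\omega$ over the tags collected by $x$, for the correct guess $\eta=\epsilon_u$.

As a function of $(\epsilon_{x,0},\epsilon_{x,1})$, this sum is multilinear. Its constant term comes from the terms of (3) in which both $F_j$ and $F_0(v')$ belong to last positions. It therefore equals $\Gamma^\circ_{x,u,I}$. Call $(x,u,I)$ *favorable* if $\Gamma_{x,u,I}\ge\Gamma^\circ_{x,u,I}$. The constant term is the average over the four values of $\epsilon_x$, so at least one value is favorable.

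**Lemma 7.** *There is an absolute constant $C_1$ such that the following hold with probability $1-o(1)$. Every key recovered by a non-member is correct. Moreover, suppose that all blocks are valid, that $x\notin S$ is a $d$-listener of $u\in S$, that $(x,u,I)$ is favorable, and that*
$$Y_{u,I}>\lambda^{C_1}\big(\sqrt{d\,\Omega_{u,I}}+N\big).\tag{7}$$
*Then $x$ recovers $K_{u,\max I}$.*

*Proof.* Labels of tags held by non-members affect neither the transcript nor the weights (3). Condition on all other randomness, and let $\ell\lesssim1$ be the number of labels.

For any $x\notin S$, $u$, $I$ and $\eta$, let $\Gamma$ be the sum of $F_jB_{j-1}\omega$ over the collected tags. By Hoeffding's inequality, it is overwhelmingly likely that
$$|K_{u,\max I,i}\,\Gamma_i-\Gamma/\ell|\le\lambda\|\omega\|\quad\text{for all }i.$$
If the recovery test passes, then every $K_{u,\max I,i}\Gamma_i$ has the sign of $\Gamma$, and so the key is correct. Conversely, the test passes whenever $\Gamma>2\lambda\ell\|\omega\|$.

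It remains to bound $\|\omega\|$. A fresh board has $\lambda^3p(u,x)$ steps from $u$ to $x$ in expectation. When $c_x\le\lambda^4$, it has at most $\lambda^4$ such steps, and each weight satisfies $|\omega|\lesssim w_t$. Lemma 5 and the multiplicative Chernoff bound for adapted sequences give
$$\|\omega\|^2\lesssim p(u,x)\,\Omega_{u,I}+1 .$$
Since $p(u,x)\ge1/(\lambda d)$ and $d\le N$, condition (7) implies
$$p(u,x)\,Y_{u,I}>\lambda^{C_1-1}\big(\sqrt{p(u,x)\,\Omega_{u,I}}+1\big).$$
For large $C_1$, Lemma 6 now gives $\Gamma_{x,u,I}\ge\Gamma^\circ_{x,u,I}>2\lambda\ell\|\omega\|$. ∎

**Accuracy implies validity.** Suppose that the answers are $0.01$-accurate and that the events of Lemmas 6 and 7 hold. Every $u\in A_e$ is known to at least $0.09N$ users, and hence to at least $0.08N$ non-members. These all have the correct key. Members make up at most $0.01$ of the population, so step 2 returns the correct key. Claim 1 of Lemma 6 then forces $u\in S$. Thus all blocks are valid.

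For $u\in S$, let $d_u(e)$ be the largest $d\in\{1,2,4,\dots,N\}$ such that (7) holds for some dyadic interval that ends before block $e$. Call the first such interval the *witness* of $u$. If there is no such $d$, put $d_u(e)=1/2$. The function $d_u$ is nondecreasing.

**Lemma 8.** *Except with probability $o(1)$, if the answers are $0.01$-accurate, then for every block $e$,*
$$d_u(e)<N\ \text{ for all }u\in S\setminus A_e,\qquad\sum_{u\in S\setminus A_e}d_u(e)\lesssim NM_e .$$

*Proof.* We first show that listeners expand. Let $d<N$, and let $\mathcal U,\mathcal X\subseteq[N]$ satisfy $|\mathcal U|d\ge400N$ and $|\mathcal X|=\lceil N/20\rceil$.

The number of pairs $(u,i)\in\mathcal U\times[d]$ with $\pi_i(u)\in\mathcal X$ is a sum of independent hypergeometric variables. Its mean is $|\mathcal U|d|\mathcal X|/N\ge20N$. It falls below half its mean with probability at most $e^{-2.5N}$, which permits a union bound over $d$ and the at most $4^N$ pairs of sets.

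It is also overwhelmingly likely that no equation $\pi_i(u)=x$ holds for more than $\lambda$ indices $i$. Hence, for all such $d$ and $\mathcal U$, at least $0.94N$ non-members are $d$-listeners of at least
$$h=\frac{|\mathcal U|\,d}{2\lambda N}$$
users of $\mathcal U$.

Now condition on all randomness except $(\epsilon_x)_{x\notin S}$. These signs occur only in the records of their owners. The conditioning therefore fixes the transcript, all $Y_{u,t}$, and all witnesses.

Fix $e$ and $1\le d<N$. Let $\mathcal U=\{u\in S\setminus A_e:d_u(e)=d\}$, and suppose that $|\mathcal U|d\ge400N$. Consider a non-member $x$ that is a $d$-listener of at least $h$ users of $\mathcal U$. By the pigeonhole principle, one of the four values of $\epsilon_x$ is favorable for the witnesses of at least $h/4$ of them.

The signs of different users are independent. So it is overwhelmingly likely that at least $N/5$ non-members have such a value. By Lemma 7, each of them knows at least $h/4$ users outside $A_e$. Accuracy in step 3 gives $M_e\ge h/16$. Hence $|\mathcal U|d\lesssim NM_e$. This bound is immediate when $|\mathcal U|d<400N$ or $d=1/2$.

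If $d_u(e)=N$, then every non-member is an $N$-listener of $u$. The same argument shows that at least $N/5$ users know $u$, and so $u\in A_e$. This proves the first assertion. Summing over the at most $\lambda$ values of $d$ proves the second. ∎

Now suppose that the answers are $0.01$-accurate and that all the events above hold. We bound the total leak from both sides.

**Lower bound.** We use Lemma 5 to treat each selected board as fresh. The past of a round determines $A_e$, $M_e$ and every $\mathcal T_x$.

It is overwhelmingly likely that each user holds at least $\lambda^3/8$ one-position walks. A rich non-member $x$ then averages at least $\lambda^3M_e/8=\lambda^2m/8$ scores. By chi-squared concentration, the average of $\langle\theta,z_v\rangle^2$ over these walks is $1\pm O((\lambda m)^{-1/2})$. As $Q\ge1/2$,
$$\big|w((m-2)\bar s_x-m)-\Delta_t\big|=O(\lambda^{-1/2}).$$
This fails with probability $O(1/\nu)$ for each pair $(x,t)$, so we may assume that it always holds.

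At least $0.08N$ non-members are rich. Unless $|\Delta_t|=O(\lambda^{-1/2})$, the query in step 4 equals $\mathrm{sign}(\Delta_t)$ on all of them. Accuracy then forces $\sigma_t=\mathrm{sign}(\Delta_t)$. Hence $\sigma_t\Delta_t\ge|\Delta_t|-o(1)$.

Binomial concentration gives $|\kappa_t-1|=O(\sqrt{\lambda/R})$, and so $|(\kappa_t-1)\Delta_t|=o(1)$. By the central limit theorem, $\Delta$ tends in law to $\mathcal N(0,2)$ on a fresh board, uniformly over $m\ge\lambda$. Thus $\mathbb E|\Delta|\ge1.1$. Azuma's inequality gives $\sum_t|\Delta_t|\ge T$, except with probability $o(1)$. By claim 2 of Lemma 6,
$$\sum_{u\in S}\sum_tY_{u,t}\ge T/2.\tag{8}$$

**Upper bound.** Fix $u\in S$. Split the blocks in which $u\notin A_e$ into at most $\lambda$ runs on which $d_u(e)$ is constant. Consider a run $\mathcal R$ with value $d$. By Lemma 8, $d<N$.

Remove the last block of the run. The rest is a disjoint union of at most $2\lambda$ dyadic intervals. None of them satisfies (7) with $2d$ in place of $d$, since otherwise $d_u$ would have increased within the run. The last block contributes $\lesssim N$ by Lemma 6. Therefore
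$$Y_{u,\mathcal R}\lesssim\sqrt{d\,\Omega_{u,\mathcal R}}+N .$$

Sum over the at most $\lambda n$ runs and apply Cauchy–Schwarz. Write $e(t)$ for the block of round $t$. Lemma 8 and $w_t^2=1/(\lambda M_{e(t)})$ give
$$\sum_{u\in S}\sum_tY_{u,t}\ \lesssim\ \Big(n\sum_tw_t^2\sum_{u\in S\setminus A_{e(t)}}d_u(e(t))\Big)^{1/2}+nN\ \lesssim\ \sqrt{nNT}+nN.\tag{9}$$

Together, (8) and (9) imply $T\le\lambda^{C_2}nN$ for an absolute constant $C_2$. Choose $C_0>C_2$. This contradicts $T\ge\lambda^{C_0}nN$. So the answers are $0.01$-accurate with probability $o(1)$.

**Key length.** The analyst asks $O(n^2\lambda^{C_0+1})$ queries. Under Assumption 1, take $\lambda$ to be a sufficiently small power of $n$. Under Assumption 2, the construction of Håstad et al. (1999) gives a subexponentially secure generator, so a sufficiently large power of $\log n$ suffices.

**General accuracy.** Fix $\alpha<1$. Let a new record be a tuple of $r$ independent original records, where $r$ is a constant that depends on $\alpha$. Replace each query $q$ by the queries
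$$\mathrm{sign}\Big(\frac1r\sum_{i\le r}q(x_i)-c\Big),\qquad c\in\{-1.001,\,-1,\,-0.999,\,\dots,\,1\}.$$
Suppose that $|\mathbb E_{\mathcal D}[q]-c|\ge0.001$. By Hoeffding's inequality, for large $r$ the new query has a mean of absolute value greater than $\alpha$, with the sign of $\mathbb E_{\mathcal D}[q]-c$. If the answers are $\alpha$-accurate, the largest $c$ with a positive answer is therefore within $0.002$ of $\mathbb E_{\mathcal D}[q]$.

An $\alpha$-accurate mechanism on $n$ new records thus yields a $0.01$-accurate mechanism on $rn$ original records. We run the attack for sample size $rn$ through this reduction. The number of queries grows by a constant factor, which proves Theorem 2. ∎
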